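\documentclass[10pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem*{proposition}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\mB}{\mathcal{B}}
\newcommand{\mF}{\mathcal{F}}
\newcommand{\mY}{\mathcal{Y}}

\begin{document}

\title{Group Sparse Coding with Few Measurements and Extra Blocks:\\
A Sharp Block ACS Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section{Sharp Block ACS Reconstruction Theorem}

Let $A=[A_1,\dots,A_K]$ be an unknown dictionary with blocks $A_i\in\R^{P\times\alpha}$, so that $P$ is the number of measurements, and fix $2\le s<K$.
A code $\mathbf a\in\R^{K\alpha\times\beta}$ is \emph{$s$-block-sparse} if at most $s$ of its $\alpha\times\beta$ blocks are non-zero.
Let $B=[B_1,\dots,B_L]$ be a second dictionary with arbitrary blocks $B_j\in\R^{P\times\alpha}$.
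We say that $B$ \emph{represents} $A$ if every $s$-block-sparse $\mathbf a$ has an $s$-block-sparse $\mathbf b$ with
\begin{equation}
A\mathbf a=B\mathbf b .
\label{eq:hyp}
\end{equation}
We say that $B$ \emph{recovers} $A_i$ if some $B_j$ has the same column span as $A_i$, and that it \emph{misses} $A_i$ otherwise.
For example, if $K=3$, $s=2$ and $A$ has independent columns, then $[A_2,\,A_3,\,A_1+A_2,\,A_1+A_3]$ represents $A$ and misses $A_1$.
The \emph{critical width} $W(A)$ is the least $L$ for which some $B$ represents $A$ and misses a block.

Call $A$ \emph{$q$-independent} if any $q$ or fewer blocks together have independent columns.
If $A$ is $s$-independent, then every $B$ that represents it with $L<W(A)$ blocks satisfies
\begin{equation}
A=B(\Pi\otimes I_\alpha)D ,
\label{eq:concl}
\end{equation}
where the columns of $\Pi\in\R^{L\times K}$ are distinct standard basis vectors and $D$ is invertible and block diagonal.

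The block ACS theorem of Kong and Lucey~\cite{KL} states that $W(A)>K$ under the block $2s$-RIP~\cite{EM} with constant $\delta<1$.
Up to a scaling of $A$, this hypothesis is $2s$-independence, so it takes $2s\alpha$ measurements when $K\ge2s$.
The learner must also know $K$.
We determine $W(A)$ exactly, and do so down to $P=s\alpha+1$.
For $P>s\alpha$ put
\begin{equation}
\gamma=\Big\lceil\frac{\alpha}{P-s\alpha}\Big\rceil-1,\qquad
\tau=\min\Big\{t\in\mathbb Z_{\ge0}:\ \binom{K-1-t}{s-1}\le\gamma t\Big\}.
\label{eq:tau}
\end{equation}
Then $1\le\tau\le K-s+1$, and $\tau=K-s+1$ when $P\ge(s+1)\alpha$.
A statement holds for \emph{generic} $A$ if it holds outside a proper algebraic set, and hence almost surely for Gaussian $A$.

\begin{theorem}[Sharp block ACS theorem]\label{thm:width}
Let $P>s\alpha$.
\begin{enumerate}
\item[(a)] Every $s$-independent $A$ has $W(A)\le K-1+\tau$.
\item[(b)] Every $(s+1)$-independent $A$ has $W(A)=K-1+\tau=2K-s$. This includes generic $A$ whenever $P\ge(s+1)\alpha$.
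\item[(c)] If $P<(s+1)\alpha$ and $K\ge2s+40\gamma$, then generic $A$ has $W(A)=K-1+\tau$.
\end{enumerate}
\end{theorem}

For $s=2$ the critical width is $K-1+\lceil (K-1)/(\gamma+1)\rceil$.
For fixed $s\ge3$ and $\gamma\ge1$, and $K\to\infty$, it is
\[
2K-(1+o(1))\big((s-1)!\,\gamma K\big)^{1/(s-1)} .
\]
So for $s\ge3$, conclusion~\eqref{eq:concl} survives when the measurements are cut to $s\alpha+1$ and, at the same time, the learned dictionary is almost twice too large.
By (a), no $s$-independent dictionary tolerates more.
To illustrate, take $\alpha=3$, $s=4$, $K=100$.
The theorem of~\cite{KL} needs $P\ge24$ and allows $L=100$.
Theorem~\ref{thm:width} allows up to $L=195$ for $P\ge15$, up to $L=188$ for $P=14$, and up to $L=186$ for $P=13$.
Each of these statements fails with one more block.

For $L=K$ we settle generic uniqueness with no restriction on $K$.
Two dictionaries of $K$ blocks are \emph{equivalent} if they are related by~\eqref{eq:concl}.

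\begin{theorem}[Number of measurements]\label{thm:meas}
Let $P\ge s\alpha$ and $\Delta=\binom{K-1}{s-1}(P-s\alpha)-(P-\alpha)$.
Up to equivalence, the number of dictionaries with $K$ blocks that represent a generic $A$ is
\[
1\ \text{ if }\Delta>0,\qquad
\binom Ks!\Big/K!\ \text{ if }\Delta=0,\qquad
\infty\ \text{ if }\Delta<0 .
\]
The last case holds for every $s$-independent $A$.
\end{theorem}

When $\alpha=1$ this count is $1$ for all $P>s$, so the failures with $P>s\alpha$ are peculiar to blocks.
For instance, $(K,s,\alpha,P)=(4,2,2,5)$ gives exactly $30$ dictionaries.
Here $W(A)\le4<K-1+\tau$, so Theorem~\ref{thm:width}(c) needs some lower bound on $K$.
We do not determine $W(A)$ in general when $P<(s+1)\alpha$ and $K<2s+40\gamma$.

Under the original hypothesis of~\cite{KL}, we also find the cost of missing several blocks.

\begin{theorem}[Beyond the critical width]\label{thm:loss}
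Let $A$ be $2s$-independent and $1\le d\le K-s$. If $B$ represents $A$ and misses at least $d$ blocks, then
\[
L\ \ge\ K+d(K-s)-\binom d2 .
\]
If $s\ge3$ and $d\le K/2$, then for every such $A$ some $B$ attains equality.
\end{theorem}

For $\alpha=1$ and $L=K$, uniqueness under $2s$-independence is the ACS theorem of Hillar and Sommer~\cite{HS}.
The closest work on $L>K$ is by Garfinkle and Hillar~\cite[Theorem~1]{GH}, also for $\alpha=1$.
They recover $K-(\rho-1)(L-K)$ columns, where $\rho\ge2$ is the degree of a regular family of supports.
That guarantee is incomplete already at $L=K+1$ and is empty at $L=2K$.
It does cover noise and smaller families of supports, which we do not treat.
Peng, Kleinberg and Garg~\cite{PKG} compare dictionaries of different sizes and sparsities, but require the competing dictionary to satisfy a lower RIP as well. We impose no such condition on $B$.

Two of our tools are borrowed.
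Counting over the one-element extensions of a set is the device behind Kruskal's permutation lemma~\cite{Kr} and its block form due to De~Lathauwer~\cite{DL}. The bound $W(A)>K$ under $(s+1)$-independence is essentially their argument.
Lemma~\ref{lem:gp} is a block case of the generic intersection theory of Brakensiek, Gopi and Makam~\cite[Theorem~1.15]{BGM}, and the Proposition below parallels their list-decoding bound. We include proofs of both.

\section{Proof of the Sharp Block ACS Theorem}

Throughout, $A$ is $s$-independent, $c=P-s\alpha$, $r=s-1$ and $g=\gamma+1$.
For $G\subseteq[K]=\{1,\dots,K\}$, let $A_G$ consist of the blocks indexed by $G$, and let $V_G$ be its column span.
We write $V_i$ for $V_{\{i\}}$, $G+i$ for $G\cup\{i\}$, and $t^+$ for $\max(t,0)$.
The letter $S$ always denotes an $s$-element subset of $[K]$.

We first remove the codes, and with them $\beta$, from the problem: $B$ represents $A$ if and only if
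\begin{equation}
\text{every $V_S$ is the direct sum of the column spans of $s$ blocks of $B$, each of rank $\alpha$.}
\label{eq:spans}
\end{equation}
Indeed, \eqref{eq:hyp} applied to codes with one non-zero column covers $V_S$ by finitely many subspaces, each spanned by at most $s$ blocks of $B$.
One of them must contain $V_S$, and comparing dimensions gives~\eqref{eq:spans}. The converse is immediate.
As in~\cite{HS}, finitely many samples suffice here. For $\beta=1$ and $L\ge s$, the pigeonhole principle gives~\eqref{eq:spans} from $(s\alpha-1)\binom Ls+1$ codes on each $S$, provided that any $s\alpha$ of them are independent.

Given $B$ that represents $A$, let $\mB$ be the set of those $\alpha$-dimensional column spans of its blocks that lie in some $V_S$. Thus $|\mB|\le L$.
A member of $\mB$ is \emph{true} if it equals some $V_i$, and \emph{new} otherwise.
Define the \emph{deficit} of $G$ by
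\[
e(G)=|G|-\#\{U\in\mB:U\subseteq V_G\}.
\]
Then $e(S)\le0$ for all $S$, while $e(\{i\})=1$ if $A_i$ is missed.
For $U\not\subseteq V_G$, let $\mu_U(G)$ be the number of $i\notin G$ with $U\subseteq V_{G+i}$.
By definition,
\[
\sum_{i\notin G}e(G+i)=(K-|G|)(e(G)+1)-\sum_{U\not\subseteq V_G}\mu_U(G).
\]
The last sum has $|\mB|-|G|+e(G)$ terms, and so
\begin{equation}
\sum_{i\notin G}e(G+i)=(K-|G|-1)\,e(G)-(|\mB|-K)+\sum_{U\not\subseteq V_G}\big(1-\mu_U(G)\big).
\label{eq:deficit}
\end{equation}

\medskip
\noindent\emph{A simple case.}
The idea is easiest to see when $A$ is $(s+1)$-independent.
For $|G|\le s-1$ and distinct $i,i'\notin G$ we then have $V_{G+i}\cap V_{G+i'}=V_G$, so $\mu_U(G)\le1$.
Suppose $|\mB|\le2K-s-1$.
If $e(G)\ge1$, the right side of~\eqref{eq:deficit} is at least $(K-s)-(K-s-1)=1$, so some $G+i$ has positive deficit too.
Starting from a missed block, we would reach a set $S$ with $e(S)>0$, which is impossible. Hence
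\begin{equation}
W(A)\ge2K-s\quad\text{for every $(s+1)$-independent $A$.}
\label{eq:simple}
\end{equation}

When $P<(s+1)\alpha$, the spaces $V_{G+i}$ with $|G|=s-1$ always overlap outside $V_G$, and the last step of this argument fails.
The next proposition limits how many overlaps one subspace can use.

Let $I_1,\dots,I_q$ be distinct non-empty subsets of $[K]$ of size at most $s$.
Integer weights $w_1,\dots,w_q\ge0$ are \emph{admissible} if
\begin{equation}
\sum_{a\in H}w_a\le P-\alpha\Big|\bigcap_{a\in H}I_a\Big|\quad\text{for every non-empty }H\subseteq[q].
\label{eq:adm}
\end{equation}
An $s$-independent $A$ is in \emph{general position} if, for all such sets and admissible weights,
\begin{equation}
\dim\bigcap_{a=1}^qV_{I_a}\le P-\sum_{a=1}^qw_a .
\label{eq:gp}
\end{equation}
Lemma~\ref{lem:gp} below shows that this property is generic.
A \emph{carrier} of $U\in\mB$ is an inclusion-minimal set $I$ with $|I|\le s$ and $U\subseteq V_I$.
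Every $U\in\mB$ has a carrier.
If $|I\cup I'|\le s$, then $V_I\cap V_{I'}=V_{I\cap I'}$. Therefore
\begin{equation}
|I\cup I'|\ge s+1\quad\text{for distinct carriers $I,I'$ of the same $U$.}
\label{eq:union}
\end{equation}

\begin{proposition}
Let $P>s\alpha$ and let $A$ be in general position. Let $U\in\mB$ have carriers $I_1,\dots,I_q$, and put $u_a=s-|I_a|$. Then
\begin{align}
\sum_{a=1}^q(\alpha u_a+c)&\le\alpha r+c, \label{eq:budget}\\
\sum_{a:\ i\in I_a}(\alpha u_a+c)&\le\alpha r+c-1\quad\text{whenever }U\ne V_i. \label{eq:strict}
\end{align}
In particular, a true member $V_i$ has no carrier other than $\{i\}$.
\end{proposition}

\begin{proof}
We show that the weights $w_a=P-\alpha|I_a|=\alpha u_a+c$ are admissible.
If not, take an inclusion-minimal $H$ violating~\eqref{eq:adm}, and put $J=\bigcap_{a\in H}I_a$.
Singletons satisfy~\eqref{eq:adm}, so $|H|\ge2$ and $J$ is a proper subset of a carrier.
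Lower the weights on $H$ to non-negative integers with sum exactly $P-\alpha|J|$.
By the minimality of $H$, the lowered weights are admissible for $(I_a)_{a\in H}$.
Then~\eqref{eq:gp} forces $\bigcap_{a\in H}V_{I_a}=V_J$.
Thus $U\subseteq V_J$, contrary to the minimality of carriers.

Now apply~\eqref{eq:gp} to all the carriers. The intersection contains $U$, and $P-\alpha=\alpha r+c$, which gives~\eqref{eq:budget}.
Next apply it to the carriers containing $i$, if there are any. The intersection contains $U+V_i$, of dimension at least $\alpha+1$, which gives~\eqref{eq:strict}.
Finally, a one-element carrier uses up the whole right side of~\eqref{eq:budget}.
\end{proof}

\begin{lemma}\label{lem:gp}
If $P>s\alpha$, then generic $A$ is in general position.
\end{lemma}

\begin{proof}
Generic $A$ is $s$-independent, and there are finitely many conditions~\eqref{eq:gp}. Fix one of them.
The kernel of the linear map
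\[
(y,z_1,\dots,z_q)\mapsto(y-A_{I_a}z_a)_{a\in[q]}
\]
has dimension at least $\dim\bigcap_aV_{I_a}$, with equality when every $A_{I_a}$ has full column rank.
An upper bound on the dimension of this kernel is a Zariski open condition on $A$.
It is therefore enough to find one matrix that satisfies~\eqref{eq:gp} and has every $A_{I_a}$ of full column rank.

Since $\sum_aw_a\le P$, we can choose disjoint sets of rows $R_a$ with $|R_a|=w_a$.
For each $a$, set the entries of $A_{I_a}$ in the rows $R_a$ to zero. Leave all other entries free.
Vectors in $\bigcap_aV_{I_a}$ vanish on $\bigcup_aR_a$, so~\eqref{eq:gp} holds.

Now take a non-empty set of columns of $A_{I_a}$, and let $J\subseteq I_a$ index the blocks that it meets.
A row is forced to vanish on all these columns only if it lies in some $R_b$ with $J\subseteq I_b$.
By~\eqref{eq:adm} there are at most $P-\alpha|J|$ such rows.
So our set of at most $\alpha|J|$ columns has free entries in at least $\alpha|J|$ rows.
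By Hall's marriage theorem, some maximal minor of $A_{I_a}$ is a non-zero polynomial in the free entries.
Choose the entries so that none of these $q$ minors vanishes.
\end{proof}

\begin{lemma}\label{lem:num}
Let $s\ge3$, $\gamma\ge1$ and $K\ge2s+40\gamma$. Put $p=\tau-1$ and $x=K-1-p$. Then
\[
r+2\le x\le p-1,\qquad \binom xr>\gamma p,\qquad \binom xr\ge2gx .
\]
\end{lemma}

\begin{proof}
Note that $\gamma\ge g/2$ and $K\ge2s+20g$.
The definition of $\tau$ gives $\binom xr>\gamma p$ and $\binom{x-1}r\le\gamma(p+1)$.
If $x\ge p$, then $x\ge s+10g$, and
\[
\binom{x-1}r\ge\binom{x-1}2>\gamma(x+1)\ge\gamma(p+1),
\]
a contradiction. Hence $x\le p-1$ and $p\ge K/2$.
It follows that $\binom xr>p>s=\binom{r+1}r$, so $x\ge r+2$.
If $x\ge4g+1$, then $\binom xr\ge\binom x2\ge2gx$.
If $x\le4g$, then $p\ge16g$ and $\binom xr>\gamma p\ge8g^2\ge2gx$.
\end{proof}

\medskip
\noindent\emph{Proof of Theorem~\ref{thm:width}.}
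For (a), let $Q=\{2,\dots,\tau+1\}$.
There are $\binom{K-1-\tau}{s-1}\le\gamma\tau$ sets $S$ that contain $1$ and avoid $Q$.
Split them into families $\mF_i$, $i\in Q$, of at most $\gamma$ sets each.
Every $V_S$ has codimension $c$, and $\gamma c<\alpha$. So there is a non-zero $v_i\in V_i$ that lies in $V_S$ for all $S\in\mF_i$.
Form $C_i$ by adding $\varepsilon v_i$ to the first column of $A_1$, and let $B$ consist of $A_2,\dots,A_K$ and the $\tau$ blocks $C_i$.

If $1\notin S$, then~\eqref{eq:spans} holds for $S$ trivially.
If $1\in S$, choose $i\in Q$ with $i\in S$ or $S\in\mF_i$.
The columns of $[C_i,A_{S\setminus\{1\}}]$ lie in $V_S$, and they form a basis when $\varepsilon>0$ is small.
Hence $B$ represents $A$. It misses $A_1$, because $V_1\cap V_i=\{0\}$ for $i\ne1$.
This proves (a), and (b) follows from (a) and~\eqref{eq:simple}.

For (c), let $A$ be in general position. Here $g\ge2$.
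Suppose $B$ represents $A$ and misses the blocks indexed by $M$, where $|M|=d\ge1$.
Let $\nu$ be the number of new members, so that $|\mB|=K-d+\nu$. We must show that
\begin{equation}
\nu-d\ge\tau-1 .
\label{eq:goal}
\end{equation}
By the Proposition, a true member $V_i$ lies in $V_S$ only if $i\in S$.
Consequently each $V_S$ contains at least $|S\cap M|$ new members.

Consider first $s=2$, where $\tau=\lceil(K-1)/g\rceil$.
All carriers of a new member are pairs.
By~\eqref{eq:budget} there are at most $g+1$ of them, and by~\eqref{eq:strict} at most $g$ contain a given index.
If $d=1$, this gives $\nu g\ge K-1$, and~\eqref{eq:goal} follows.
If $d\ge2$, it gives $\nu(g+1)\ge d(K-1)$. Since $g\ge2$ and $K-1\ge6g$,
\[
\nu-d\ge2\Big(\frac{K-1}{g+1}-1\Big)\ge\frac{4(K-1)}{3g}-2\ge\frac{K-1}g>\tau-1 .
\]

From now on let $s\ge3$, and take $p$ and $x$ from Lemma~\ref{lem:num}. Suppose that~\eqref{eq:goal} fails, that is,
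\begin{equation}
|\mB|-K=\nu-d\le p-1 .
\label{eq:contra}
\end{equation}
We will follow all sets of positive deficit that contain one missed index, and show that the overlaps are too few to cancel their deficits.

Say that $U$ is \emph{tied to} $i$ if it has a two-element carrier containing $i$. Such a $U$ is new.
This carrier contributes $\alpha(r-1)+c$ to~\eqref{eq:budget}, which leaves only $\alpha$. Hence every other carrier of $U$ has $s$ elements.
By~\eqref{eq:strict}, at most $\lfloor(\alpha-1)/c\rfloor=\gamma$ of those other carriers contain $i$.

\begin{claim}
Some $i\in M$ has at most $p$ members tied to it.
\end{claim}

\begin{proof}
If $d=1$, then $\nu\le p$.
If $d\ge3$, note that each member is tied to at most two indices. The average over $M$ is thus at most $2\nu/d\le2+2(p-1)/3\le p$.

If $M=\{i,i'\}$, then $\nu\le p+1$, so the claim can fail only if every new member has the carrier $\{i,i'\}$.
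In that case each $S$ with $i\in S$ and $i'\notin S$ is itself a carrier of a new member, whence $\binom{K-2}r\le\gamma(p+1)$.
But $\binom{K-2}r\ge\binom{K-2}2>\gamma K\ge\gamma(p+1)$.
\end{proof}

Relabel the blocks so that this index is $1$.
For $U\in\mB$, let $j(U)$ be the least value of $|I\setminus\{1\}|$ over the carriers $I$ of $U$.
Since $V_1\notin\mB$, we have $1\le j(U)\le s$. Put
\[
Y=\sum_{U\in\mB}(j(U)-1),\qquad
E(U)=\sum_{\substack{G\ni1,\ |G|=r\\U\not\subseteq V_G}}\big(\mu_U(G)-1\big)^+,\qquad
E=\sum_{U\in\mB}E(U).
\]

\begin{claim}\label{cl:lower}
$E/r>\gamma p+2gY$.
\end{claim}

\begin{proof}
For $0\le k\le r$, let $N_k$ be the sum of $e(G)^+$ over all $G\ni1$ with $|G|=k+1$.
Then $N_0=1$ and $N_r=0$.
Let $y_k$ be the number of members with $j(U)\ge k+2$.
The $y_k$ are non-increasing, and $y_0+\dots+y_{r-1}=Y$.
Set $z_0=y_0$, and $z_k=\min(y_k,p-1)$ for $k\ge1$.

Take $G\ni1$ with $|G|=k+1\le r$ and $e(G)\ge1$.
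Each member counted by $y_k$ has $U\not\subseteq V_G$ and $\mu_U(G)=0$.
So~\eqref{eq:deficit} and~\eqref{eq:contra} give
\begin{equation}
\sum_{i\notin G}e(G+i)^+\ge(K-k-2)\,e(G)-(p-1-z_k)-\sum_{U\not\subseteq V_G}\big(\mu_U(G)-1\big)^+ .
\label{eq:step}
\end{equation}
The first two terms on the right total at least $(x-k+z_k)\,e(G)$.
For $k=0$ this holds because $e(G)=1$, and for $k\ge1$ because $p-1-z_k\ge0$.
The last sum vanishes for $k\le r-2$, by $s$-independence.
Now sum~\eqref{eq:step} over these $G$. Each set $G+i$ arises at most $k+1$ times, so
\[
(k+1)N_{k+1}\ge(x-k+z_k)N_k\quad(k\le r-2),\qquad
rN_r\ge(x-r+1+z_{r-1})N_{r-1}-E .
\]
All the factors $x-k+z_k$ are positive, and $N_r=0$. Therefore
\[
\frac Er\ \ge\ \binom xr\prod_{k=0}^{r-1}\Big(1+\frac{z_k}x\Big)
\ \ge\ \binom xr\Big(1+\frac{y_0}x\Big)\Big(1+\sum_{k=1}^{r-1}\frac{z_k}x\Big).
\]
For $k\ge1$ we have $z_k(1+y_0/x)\ge y_k$. This is clear if $z_k=y_k$. Otherwise $z_k=p-1\ge x$, and we use $y_0\ge y_k$.
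Hence $E/r\ge\binom xr(1+Y/x)$, and Lemma~\ref{lem:num} completes the proof.
\end{proof}

\begin{claim}\label{cl:upper}
$E/r\le\gamma p+2gY$.
\end{claim}

\begin{proof}
Fix $U$, and list its carriers $I_1,\dots,I_q$ so that $u_1\ge\dots\ge u_q$.
Remove the $b$-th term from~\eqref{eq:budget} and multiply by $g/\alpha$. As $gc\ge\alpha$, we get
\begin{equation}
\sum_{a\ne b}(gu_a+1)\le g(r-u_b)\quad\text{for every }b.
\label{eq:scaled}
\end{equation}

Let $G$ occur in the sum defining $E(U)$.
For each of the $\mu_U(G)$ indices $i$ with $U\subseteq V_{G+i}$, select a carrier $I$ with $I\setminus G=\{i\}$.
The selected carriers are distinct. Charge one unit to each of them except the earliest in the list.
Over all $G$, the total charge is $E(U)$, and $I_1$ is never charged.
We show that $I_b$ receives at most $r(gu_b+1)$ units.

If $u_b=0$, then any $G$ that charges $I_b$ is an $r$-element subset of $I_b$ containing $1$.
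There are $r$ such sets if $1\in I_b$, and none otherwise.

If $u_b\ge1$ and $G$ charges $I_b$, there are $a<b$ and $i\ne i'$ with $I_a\setminus G=\{i\}$ and $I_b\setminus G=\{i'\}$.
By~\eqref{eq:union}, $I_a\cup I_b$ equals the $(s+1)$-element set $G\cup\{i,i'\}$.
Thus $G$ is determined by $a$, by $i\in I_a\setminus I_b$ and by $i'\in I_b\setminus I_a$.
These two differences have sizes $u_b+1$ and $u_a+1$.
For $u\ge1$ we have
\[
\sqrt g\,(u+1)\le\tfrac12(g+1)(u+1)\le gu+1 .
\]
Since $u_a\ge u_b\ge1$, the charge on $I_b$ is at most
\[
\sum_{a<b}(u_a+1)(u_b+1)\le\frac{gu_b+1}g\sum_{a<b}(gu_a+1)\le r(gu_b+1),
\]
where the last step uses~\eqref{eq:scaled}.

Summing over $b\ge2$ and using~\eqref{eq:scaled} once more,
\[
E(U)/r\le g(r-u_1)=g(|I_1|-1)\le g\,j(U).
\]
For $j(U)\ge2$ this is at most $2g(j(U)-1)$. Such members therefore contribute at most $2gY$ to $E/r$.

If $j(U)=1$, then $U$ is true or tied to $1$.
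A true member has one carrier, so $E(U)=0$.
A member tied to $1$ has $u_b=0$ for all $b\ge2$, and at most $\gamma$ of these $I_b$ contain $1$. So $E(U)\le r\gamma$.
At most $p$ members are tied to $1$, and the claim follows.
\end{proof}

Claims~\ref{cl:lower} and~\ref{cl:upper} contradict each other. Hence~\eqref{eq:goal} holds, and with (a) and Lemma~\ref{lem:gp} this proves (c). \qed

\medskip
\noindent\emph{Proof of Theorem~\ref{thm:meas}.}
Put $m=\binom{K-1}{s-1}$.

Suppose $\Delta<0$. Then $\bigcap_{S\ni1}V_S$ has dimension at least $P-mc>\alpha$, so it contains some $v\notin V_1$.
Add $\varepsilon v$ to the first column of $A_1$.
For all small $\varepsilon$ the new dictionary satisfies~\eqref{eq:spans}.
The span of its first block is different for different $\varepsilon$, so there are infinitely many classes.

Now suppose $\Delta\ge0$, which forces $c>0$.
A set of size $s-u$ lies in $\binom{K-s+u}{K-s}$ sets $S$, and
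\begin{equation}
\binom{K-s+u}{K-s}\le m\,\frac{\alpha u+c}{\alpha r+c}\qquad(0\le u\le r).
\label{eq:convex}
\end{equation}
Indeed, the left side is convex in $u$ and the right side is affine. They agree at $u=r$, and at $u=0$ the inequality says $\Delta\ge0$.
If $\Delta>0$, then~\eqref{eq:convex} is strict for all $u<r$.

Let $\Delta>0$, let $A$ be in general position, and let $B$ represent $A$ with $K$ blocks.
Sum~\eqref{eq:convex} over the carriers of $U\in\mB$ and apply~\eqref{eq:budget}.
We find that $U\subseteq V_S$ for at most $m$ sets $S$, with equality only if $U$ is true.
On the other hand, \eqref{eq:spans} requires at least $s\binom Ks=Km$ pairs $(U,S)$ with $U\subseteq V_S$.
So $\mB$ consists of $K$ true members, and $B$ is equivalent to $A$.

Finally let $\Delta=0$.
Consider tuples $(X_S)_S$ of $s\alpha$-dimensional subspaces of $\R^P$. They form a product of Grassmannians, which is irreducible.
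Each space $X_i=\bigcap_{S\ni i}X_S$ has dimension at least $P-mc=\alpha$.
Let $\mY$ be the Zariski open set of tuples for which every $X_i$ has dimension exactly $\alpha$ and every sum $\sum_{i\in S}X_i$ is direct.
On $\mY$ we have $X_S=\bigoplus_{i\in S}X_i$. So each point of $\mY$ is the tuple $(V_S)_S$ of an $s$-independent dictionary.

The set $\mY$ is non-empty.
To see this, note that $mc=\alpha r+c$, so by~\eqref{eq:convex} the constant weight $c$ is admissible on $\{S:S\ni i\}$.
Thus any $A$ in general position has $\bigcap_{S\ni i}V_S=V_i$ for all $i$.
By irreducibility, the tuples with distinct entries whose permutations all lie in $\mY$ also form a non-empty Zariski open set.
It contains the tuple of some dictionary, and hence that of generic $A$.

Fix such an $A$. For each permutation $\kappa$ of the $s$-element sets, the spaces
\[
U_i=\bigcap_{S\ni i}V_{\kappa(S)}\qquad(i\in[K])
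\]
have dimension $\alpha$ and satisfy $\bigoplus_{i\in S}U_i=V_{\kappa(S)}$.
They are therefore the block spans of a dictionary that represents $A$, and the list $(U_1,\dots,U_K)$ determines $\kappa$.
Conversely, let $B$ represent $A$ with $K$ blocks.
The $V_S$ are distinct, so~\eqref{eq:spans} yields a permutation $\kappa$ such that $B_S$ spans $V_{\kappa(S)}$ for all $S$.
Then $B_i$ spans an $\alpha$-dimensional subspace of $U_i$, which must be $U_i$ itself.
There are thus exactly $\binom Ks!$ lists of block spans. Each has distinct entries, so each equivalence class accounts for $K!$ of them. \qed

\medskip
\noindent\emph{Proof of Theorem~\ref{thm:loss}.}
By $2s$-independence, every member of $\mB$ has exactly one carrier.
Let $v\in R\subseteq[K]$ with $|R|\ge s$, and let $h$ count the members whose carrier $I$ satisfies $v\in I\subseteq R$.
Every $S$ with $v\in S\subseteq R$ contains such a carrier. Otherwise all members inside $V_S$ would lie in $V_{S\setminus\{v\}}$, contrary to~\eqref{eq:spans}.
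So $h\ge1$.
If $A_v$ is missed, each of these carriers has an element other than $v$.
Deleting one such element per carrier from $R$ must leave fewer than $s$ elements, so $h\ge|R|-s+1$.

Start from $R=[K]$ and remove $K-s$ indices one at a time, beginning with $d$ missed ones.
The $s$ indices that remain carry at least $s$ further members, and no member is counted twice. Hence
\[
L\ge\sum_{t=1}^d(K-s-t+2)+(K-s-d)+s=K+d(K-s)-\binom d2 .
\]

For equality, let $s\ge3$ and $d\le\min(K/2,K-s)$, and fix $M\subseteq[K]$ of size $d$.
Since $\binom{K-d}{s-2}\ge K-d\ge d$, we can choose distinct $(s-2)$-element sets $Q_v\subseteq[K]\setminus M$ for $v\in M$.
Let $B$ have the blocks
\[
A_i\ \ (i\notin M),\qquad
A_v+A_i\ \ (v\in M,\ i\notin M\cup Q_v),\qquad
A_v+A_{v'}\ \ (v<v'\text{ in }M).
\]
It misses the blocks in $M$, and its width is
\[
K-d+d(K-d-s+2)+\binom d2=K+d(K-s)-\binom d2 .
\]
To span $V_S$ with $s$ blocks, take the $A_i$ with $i\in S\setminus M$ and add the following.
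\begin{itemize}
\item If $S\cap M=\{v\}$, add $A_v+A_i$ for some $i\in S\setminus(M\cup Q_v)$.
\item If $S\cap M=\{v,v'\}$, then $S\setminus M$ differs from one of $Q_v,Q_{v'}$, say $Q_v$. Add $A_v+A_i$ as before, together with $A_v+A_{v'}$.
\item If $|S\cap M|\ge3$, pick $v_1,v_2,v_3\in S\cap M$. Add the three pairwise sums of their blocks, and $A_{v_1}+A_v$ for every other $v\in S\cap M$.
\end{itemize}
In each case~\eqref{eq:spans} holds, so $B$ represents $A$. \qed

\end{document}
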